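# Fixed-charge transportation on paths and even cycles: convex hulls and O(n log n) separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Vyve showed that path-modular inequalities describe the convex hull of the fixed-charge transportation problem on a path with $n$ edges, and gave $O(n^3)$ algorithms for separation and optimization. We extend the description to paths with arbitrary edge capacities and with setup variables on both edges and nodes. For this larger model we solve the separation and optimization problems in $O(n\log n)$ time.

We also describe the convex hull on an even cycle, provided that the nodes have no setups or, more generally, that the number of open depots minus the number of open clients is fixed. Separation again takes $O(n\log n)$ time. Besides path-modular inequalities and their natural cyclic version, the description contains inequalities that wind more than once around the cycle and have flow coefficients 1 and 2. An instance with six edges shows that these cannot be omitted.

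**Keywords:** mixed-integer programming, transportation, facility location, convex hull, separation.

**MSC Classification:** 90C11, 90C57, 90C35, 68Q25

## 1 Introduction

In fixed-charge transportation, goods are shipped along the edges of a bipartite graph of depots and clients. Each node can handle a limited quantity, and a fixed cost is paid for each edge that is used. The problem is NP-hard already on a star. We study the graphs of maximum degree two, whose components are paths and even cycles.

The edges are indexed by $N=[1,n]$, and edge $i$ joins nodes $i-1$ and $i$. Even nodes are depots and odd nodes are clients. On a path we put $x_0=x_{n+1}=0$. On a cycle, $n\ge4$ is even and indices are taken modulo $n$. Given node capacities $a\ge 0$ and edge capacities $u\ge0$, the problem is

$$
\begin{aligned}
\max\quad & px-fy-gw,\\
& x_i+x_{i+1}\le a_iw_i &&\text{for every node } i,\\
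& 0\le x_i\le u_iy_i &&\text{for every edge } i,\\
& w,\ y \text{ binary}.
\end{aligned}\tag{1}
$$

Here $x_i$ is the flow on edge $i$, while $y_i$ and $w_i$ are the setup variables of edge $i$ and node $i$. We write $X$ for the feasible set. Fixing setup variables, or requiring that demands be met exactly, defines a face of $\operatorname{conv}(X)$. Capacitated facility location on these graphs is therefore included.

The closest earlier work is that of Van Vyve [VV10, VV13], who treats the path with $w=\mathbf 1$ and $u_i=\min(a_{i-1},a_i)$. He describes the convex hull by path-modular inequalities, gives extended formulations of size $O(n^2)$, and optimizes and separates in $O(n^3)$ time. (A direct recursion over his $O(n)$ candidate values of each flow reduces the optimization time to $O(n^2)$.) The conclusion of [VV10] raises the questions of cycles, of edge capacities and node setups, and of faster separation.

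Angulo and Van Vyve [AVV17] later gave pseudo-polynomial extended formulations for trees. Valid inequalities are known for path substructures of capacitated networks [AKT17] and for a single node with a setup variable [AD14]. Without node setups, (1) belongs to the dual network framework of Conforti et al. [CDSEW09], which yields compact extended formulations for paths and even cycles. Zambelli [Zam26] solves every problem of that framework in strongly polynomial time using L-convexity, and Yu and Küçükyavuz [YK25] describe the epigraphs of L$^\natural$-convex functions. These results do not identify the flow coefficients needed for a description of a cycle in the original variables. With node setups, the constraints of (1) involve three variables and are no longer of dual network form.

We answer the three questions as follows.

- On a path, we give a complete linear description of $\operatorname{conv}(X)$ (Proposition 6).
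- On an even cycle, we give a complete linear description when $w=\mathbf 1$, and more generally when $\sum_i(-1)^iw_i$ is fixed (Proposition 8 and Corollary 9). The cyclic inequalities suggested in [VV10] are valid, but one further family is needed.
- In all these cases separation takes $O(n\log n)$ time. On a path, so does optimization (Propositions 12 and 13).

Section 2 develops a decomposition into binary layers, which we apply in turn to capacities, setups and profits. Sections 3 and 4 treat paths and cycles, and Section 5 contains the algorithms. Section 6 shows on small instances that neither the additional family nor the restriction on $w$ can be dropped from the result for cycles.

**Notation.** We put $[k,l]=\{k,\dots,l\}$, $\varepsilon_i=(-1)^i$, $t^+=\max(t,0)$ and $x(L)=\sum_{i\in L}x_i$. The half-open real interval $[\min(t,t'),\max(t,t'))$ is written $\langle t,t'\rangle$. Nodes and edges are both called *elements*. The vectors $c=(a,u)$ and $s=(w,y)$ are indexed by the elements, and $cs$ is their componentwise product. Running times count arithmetic operations and comparisons on a random access machine.

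## 2 Building blocks: folding a path

For any $c=(a,u)\ge0$, let

$$Q(c)=\{x: 0\le x\le u,\ x_i+x_{i+1}\le a_i\text{ for every node }i\},$$

so that $X=\{(x,s): s\text{ binary},\ x\in Q(cs)\}$. Clearly

$$Q(c)+Q(c')\subseteq Q(c+c'),\qquad Q(\gamma c)=\gamma Q(c)\quad(\gamma\ge0).\tag2$$

Let $h(p,c)=\max\{px:x\in Q(c)\}$. This function is concave in $c$, and LP duality gives

$$h(p,c)=\min\{a\pi+u\sigma:\ \pi_{i-1}+\pi_i+\sigma_i\ge p_i\ (i\in N),\ \pi,\sigma\ge0\}.\tag3$$

Until Section 4 the graph is a path. For an interval $L\subseteq N$, let $\phi_L(c)=h(\mathbf 1_L,c)$ be the maximum flow on $L$.

To *fold* $c$, put $b_0=0$ and $b_{i+1}=b_i+\varepsilon_ia_i$ for $i\in[0,n]$. Assign

$$\langle b_i,b_{i+1}\rangle\ \text{ to node } i,\qquad \langle b_i,b_i+\varepsilon_iu_i\rangle\ \text{ to edge } i.$$

For $\theta\in\mathbb R$, the *layer* $c^\theta$ is the incidence vector of the elements whose interval contains $\theta$. Thus $c=\int c^\theta d\theta$. For capacities, this is a continuous version of the discretization used in [CDSEW09] and [VV10, Section 6].

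All our integrands are step functions with finitely many pieces and bounded support. An integral of polytopes is therefore a finite weighted Minkowski sum.

**Example 1.** Let $a=(5,8,6,5)$ and $u=(5,6,5)$. Then $b=(0,5,-3,3,-2)$, and the edges receive the intervals $[0,5)$, $[-3,3)$ and $[-2,3)$. As $\theta$ increases, the layers contain the edge sets $\{2\}$, $\{2,3\}$, $\{1,2,3\}$ and $\{1\}$, over ranges of length 1, 2, 3 and 2.

**Lemma 1.** *If $c\ge0$ and $s$ is binary, then $Q(cs)=\int Q(c^\theta s)\,d\theta$.*

**Proof.** The inclusion $\supseteq$ follows from (2). Conversely, let $x\in Q(cs)\subseteq Q(c)$. Put $x_i^\theta=1$ if $\theta\in\langle b_i,b_i+\varepsilon_ix_i\rangle$, and $x^\theta_i=0$ otherwise. Then $x=\int x^\theta d\theta$.

The interval of $x_i$ lies in the interval of edge $i$. The intervals of $x_i$ and $x_{i+1}$ start at opposite ends of the interval of node $i$, point inwards, and have total length at most $a_i$. They are therefore disjoint subsets of it. Hence $x^\theta\in Q(c^\theta)$. Since $x^\theta$ vanishes wherever $x$ does, $x^\theta\in Q(c^\theta s)$. ∎

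A fractional setup vector $s$ can be folded in the same way. We denote its layers by $s^\lambda$. The next identity, on which the paper rests, says that folding the capacities has the same effect as folding the setups.

**Proposition 2.** *For all $c,s\ge0$,*

$$R(s):=\int Q(c^\theta s)\,d\theta=\iint Q(c^\theta s^\lambda)\,d\theta\,d\lambda=\int Q(cs^\lambda)\,d\lambda.\tag4$$

**Proof.** For the first equality, apply Lemma 1 with capacities $s$ and binary vector $c^\theta$. For the second, apply it with capacities $c$ and binary vector $s^\lambda$. ∎

Profits can be folded too. Given $p\ge0$, put $q_0=0$ and $q_i=q_{i-1}+\varepsilon_ip_i$. Let $p^\mu$ be the incidence vector of the edges $i$ with $\mu\in\langle q_{i-1},q_i\rangle$.

**Lemma 3.** *For all $p,c\ge0$, $\ h(p,c)=\int h(p^\mu,c)\,d\mu$.*

**Proof.** The inequality $\le$ holds because $p=\int p^\mu d\mu$. For the converse, let $(\pi,\sigma)$ be optimal in (3), and put $\Pi_i=\langle q_i,q_i-\varepsilon_i\pi_i\rangle$. The intervals $\Pi_{i-1}$ and $\Pi_i$ start at opposite ends of $\langle q_{i-1},q_i\rangle$ and point inwards. The part $\Sigma_i$ that they leave uncovered has length $(p_i-\pi_{i-1}-\pi_i)^+\le\sigma_i$.

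For each $\mu$, the indicators of $\mu\in\Pi_i$ and $\mu\in\Sigma_i$ form a feasible solution of (3) for $p^\mu$. The integral of its cost is at most $a\pi+u\sigma$. ∎

**Corollary 4.** *For finitely many vectors $c_k\ge0$ and weights $\gamma_k\ge0$,*

$$\sum_k\gamma_kQ(c_k)=\Big\{x\ge0:\ x(L)\le\sum_k\gamma_k\phi_L(c_k)\text{ for all intervals }L\subseteq N\Big\}.$$

**Proof.** The inclusion $\subseteq$ is clear. Let $x$ belong to the right-hand side, and consider the inequality $px\le\sum_k\gamma_kh(p,c_k)$. It holds for binary $p$, because the maximal intervals in the support of $p$ share no node, so that $h(p,c_k)$ is the sum of their maximum flows. By Lemma 3 it holds for all $p\ge0$. It then holds for all $p$, since $px\le p^+x$ and $h(p,c_k)=h(p^+,c_k)$. Thus no hyperplane separates $x$ from the left-hand side. ∎

## 3 Path-modular inequalities with node setups

From now on $c$ is the capacity vector of (1). For an interval $L$ and $s\ge0$, let $F_L(s)$ be the maximum of $x(L)$ over $R(s)$. By (4),

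$$F_L(s)=\int\phi_L(c^\theta s)\,d\theta=\int\phi_L(cs^\lambda)\,d\lambda.\tag5$$

The first expression shows that $F_L$ is concave. The second will give its linear pieces.

The endpoints of the intervals in the folding of $s$ are the $2n+2$ linear forms

$$b_i(s)=\sum_{j=0}^{i-1}\varepsilon_jw_j\quad(i\in[0,n+1]),\qquad b_i(s)+\varepsilon_iy_i\quad(i\in N).$$

Each element has a lower and an upper endpoint, determined by its parity, and their difference is its setup variable. An ordering $T=(t_0,\dots,t_{2n+1})$ of these forms is *admissible* if the lower endpoint of every element precedes its upper endpoint. Let $S^k$ be the incidence vector of the elements whose lower endpoint is among $t_0,\dots,t_{k-1}$ and whose upper endpoint is not. The *$(L,T)$-path-modular inequality* is

$$x(L)\le\sum_{k=1}^{2n+1}\phi_L(cS^k)\,\big(t_k(s)-t_{k-1}(s)\big).\tag6$$

We use the following elementary fact several times.

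**Observation 1.** *If a concave function on a convex set $D$ agrees with an affine function on a nonempty relatively open subset of $D$, then it is at most that affine function throughout $D$.*

**Lemma 5.** *For $s\ge0$, $F_L(s)$ is the minimum of the right-hand side of (6) over all admissible $T$. Every admissible $T$ with $t_0(s)\le\dots\le t_{2n+1}(s)$ attains the minimum.*

**Proof.** Telescoping gives $s=\sum_kS^k(t_k(s)-t_{k-1}(s))$ for all $s\in\mathbb R^{2n+1}$. Hence the $2n+1$ vectors $S^k$ form a basis, and the differences $t_k-t_{k-1}$ are the coordinates in this basis. The cone $\{s:t_0(s)\le\dots\le t_{2n+1}(s)\}$ is therefore full-dimensional and lies in the nonnegative orthant.

On this cone, $s^\lambda=S^k$ for $t_{k-1}(s)\le\lambda<t_k(s)$, so $F_L$ equals the right-hand side of (6). By Observation 1, that right-hand side is at least $F_L$ on the whole orthant.

Finally, every $s\ge0$ lies in such a cone. It suffices to sort the forms by their values at $s$, breaking ties by their values at $\mathbf 1$. ∎

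**Example 1 [Continued].** Take $L=[1,3]$. Near the point $w=\mathbf 1$, $y=(0.9,0.9,0.5)$, the values $\phi_L(c^\theta s)$ for the four edge sets are $y_2$, $w_2$, $w_1+y_3$ and $y_1$. The corresponding path-modular inequality is

$$x_1+x_2+x_3\le 2y_1+y_2+3y_3+3w_1+2w_2.$$

For $0\le s\le\mathbf 1$ and $\lambda\in[0,1)$, define

$$\hat s^\lambda=\sum_{j\in\mathbb Z}s^{\lambda+j}.$$

This vector is binary, because a half-open interval of length at most 1 contains at most one point of $\lambda+\mathbb Z$. Moreover $\int_0^1\hat s^\lambda d\lambda=s$. This is the threshold rounding familiar from discrete convex analysis [Mur03], applied to the endpoints instead of the variables. We can now prove the main result for paths.

**Proposition 6.** *Let the graph be a path and let $0\le s\le\mathbf 1$. Then*

$$\{x:(x,s)\in\operatorname{conv}(X)\}=R(s)=\int_0^1Q(c\hat s^\lambda)\,d\lambda.\tag7$$

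*The polytope $\operatorname{conv}(X)$ is described by $x\ge0$, $0\le s\le\mathbf 1$ and the inequalities (6), for all intervals $L$ and admissible orderings $T$.*

**Proof.** By the first expression in (4), the set $\{(x,s):0\le s\le\mathbf 1,\ x\in R(s)\}$ is the projection of a polytope, and so is convex. By Lemma 1 it contains $X$. Thus the first set in (7) is contained in the second.

By the last expression in (4), and by (2),

$$R(s)=\int_0^1\sum_{j\in\mathbb Z}Q(cs^{\lambda+j})\,d\lambda\subseteq\int_0^1Q(c\hat s^\lambda)\,d\lambda.$$

If $x=\int_0^1z^\lambda d\lambda$ with $z^\lambda\in Q(c\hat s^\lambda)$, then $(x,s)$ is a convex combination of the points $(z^\lambda,\hat s^\lambda)\in X$. This proves (7).

By Corollary 4, $R(s)$ is described by $x\ge0$ and $x(L)\le F_L(s)$ for all intervals $L$. Lemma 5 completes the proof. ∎

To recover the theorem of [VV10], let $w=\mathbf 1$. Put $\tilde y_i=y_i$ for even $i$ and $\tilde y_i=1-y_i$ for odd $i$, and let $O$ be the set of odd edges. In $\hat s^\lambda$ all nodes are open, and the set of open edges is $O\triangle\{i:\tilde y_i>\lambda\}$.

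Given a permutation $(j_1,\dots,j_n)$ of $N$, let $Y_k=O\triangle\{j_1,\dots,j_k\}$. Write $\phi_L[Y]$ for the maximum flow on $L$ when only the edges of $Y$ are open, and consider

$$x(L)\le\phi_L[Y_0]+\sum_{k=1}^n\big(\phi_L[Y_k]-\phi_L[Y_{k-1}]\big)\tilde y_{j_k}.\tag8$$

By (7), the right-hand side equals $F_L(s)$ when $\tilde y_{j_1}\ge\dots\ge\tilde y_{j_n}$. By Observation 1, these inequalities together are equivalent to $x(L)\le F_L(s)$ on the face $w=\mathbf 1$. They are Van Vyve's path-modular inequalities.

## 4 Cycle-modular and winding inequalities

Let the graph be an even cycle. We *unroll* it by extending $c$, $s$ and $x$ periodically to a path with edges $[1,mn]$. Since $n$ is even, parities are preserved. Every point of $X$ unrolls to a feasible point for this path.

For an interval $K$ of positive integers, $x(K)$, $\phi_K$ and $F_K$ refer to the unrolled path, with $m$ large enough. In particular, $x(K)$ counts an edge of the cycle as many times as $K$ visits it. We use the symbol $C$ for the cycle itself, with $x(C)=\sum_{i=1}^nx_i$ and $\phi_C(c)=\max\{x(C):x\in Q(c)\}$.

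Let $\mathcal K$ consist of $C$ and of the following intervals with first edge in $[1,n]$:

- those with $|K|<n$, which are the paths in the cycle;
- those with $n<|K|<2n$ and $|K|$ odd.

We call the inequalities (6) for intervals of the second kind *winding inequalities*. Their flow coefficients are 1 and 2. The next lemma explains why no other intervals are needed.

**Lemma 7.** *Let $|K|=mn+r$ with $m\ge1$ and $0\le r<n$. Let $K_0$ and $K_1$ consist of the first $r$ and the first $n+r$ edges of $K$, and put $\phi_\emptyset=0$. For every capacity vector on the cycle,*

$$\phi_K\ge\begin{cases}m\phi_C+\phi_{K_0}&\text{if $r$ is even},\\ (m-1)\phi_C+\phi_{K_1}&\text{if $r$ is odd}.\end{cases}$$

**Proof.** Relabel the cycle so that $K_0=[1,r]$, and let $\eta\in\{0,1\}$ be the parity of $r$. Choose a feasible flow $x$ on the cycle that maximizes $\eta x(C)+x(K_0)$ and, subject to this, maximizes $x(C)$.

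We claim that $x(C)=\phi_C$. Otherwise there is an augmenting path $P$. This is a simple path with an odd number of edges, along which the flow can be changed by $+\tau,-\tau,\dots,+\tau$ for some $\tau>0$. The change increases $x(C)$ by $\tau$.

Consider the maximal subpaths of $P$ contained in $K_0$. One that contains an end edge of $P$ changes $x(K_0)$ by $0$ or $\tau$. One that contains no end edge of $P$ has both neighbouring edges outside $K_0$, and so is all of $K_0$. It changes $x(K_0)$ by $0$ if $r$ is even and by $\pm\tau$ if $r$ is odd. In every case $\eta x(C)+x(K_0)$ does not decrease. This contradicts the choice of $x$ and proves the claim.

Unrolling $x$ gives $\phi_K\ge mx(C)+x(K_0)$. If $r$ is even, then $x(K_0)=\phi_{K_0}$ and we are done. If $r$ is odd, it remains to show that $x(C)+x(K_0)\ge\phi_{K_1}$.

Let $(\pi,\sigma)$ be optimal in (3) on the cycle for $p=\mathbf 1+\mathbf 1_{K_0}$, so that its cost is $x(C)+x(K_0)$. We construct a dual solution of no greater cost for unit profits on the path $K_1$. Each node $v\in[0,r]$ has two copies on this path, $v$ and $v+n$. Split $\pi_v$ into $\min(\pi_v,1)$ and $(\pi_v-1)^+$. Give the first part to $v$ if $v$ is odd and to $v+n$ if $v$ is even, and give the second part to the other copy. All other nodes keep their values. Each edge of $K_1$ receives the least feasible value.

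Every node $v\in[r,n]$ now has value at least $\min(\pi_v,1)$, because $r$ is odd and $n$ is the second copy of node $0$. Hence an edge $i\in[r+1,n]$ receives at most $\sigma_i$.

Now let $i\in[1,r]$, and let $\alpha\ge\beta$ be the original values of its end nodes. At the two copies of $i$, the sums of the node values are

$$\min(\alpha,1)+(\beta-1)^+\quad\text{and}\quad\min(\beta,1)+(\alpha-1)^+.$$

These sums are $\alpha,\beta$ if $\alpha\le1$. They are $1,\alpha+\beta-1$ if $\beta\le1\le\alpha$, and $\beta,\alpha$ if $\beta\ge1$. In each case the two copies together receive $(2-\alpha-\beta)^+\le\sigma_i$. The cost has not increased, and weak duality finishes the proof. ∎

Let $\delta(s)=\sum_{i=0}^{n-1}\varepsilon_iw_i$. For binary $s$, this is the number of open depots minus the number of open clients. For an integer $d$, put

$$X_d=\{(x,s)\in X:\delta(s)=d\},\qquad D_d=\{s:0\le s\le\mathbf 1,\ \delta(s)=d\}.$$

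If $s\in D_d$, the folding of the unrolled vector satisfies $b_{i+n}(s)=b_i(s)+d$. Consequently $\hat s^\lambda$ is periodic and defines a binary vector on the cycle. Its component at node $i$ is

$$\varepsilon_i\big(\lceil b_{i+1}(s)-\lambda\rceil-\lceil b_i(s)-\lambda\rceil\big),$$

so telescoping gives $\delta(\hat s^\lambda)=d$. By (7), every interval $K$ satisfies

$$F_K(s)=\int_0^1\phi_K(c\hat s^\lambda)\,d\lambda.\tag9$$

We define $F_C$ on $D_d$ by the same formula.

**Proposition 8.** *Let the graph be an even cycle, let $d\in\mathbb Z$, $s\in D_d$ and $x\ge0$. The following are equivalent:*

*(i) $(x,s)\in\operatorname{conv}(X_d)$;*

*(ii) $(x,s)\in\operatorname{conv}(X)$;*

*(iii) $x(K)\le F_K(s)$ for all intervals $K$;*

*(iv) $x\in\int_0^1Q(c\hat s^\lambda)\,d\lambda$, where $Q$ refers to the cycle;*

*(v) $x(K)\le F_K(s)$ for all $K\in\mathcal K$.*

**Proof.** Clearly (i) implies (ii). Unrolling and Proposition 6 show that (ii) implies (iii).

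Assume (iii). By Proposition 6 on the path $[1,mn]$, the unrolled vector $x$ equals $\int_0^1z^\lambda d\lambda$, where $z^\lambda$ is feasible for the periodic capacities $c\hat s^\lambda$. Put $\bar z_i^\lambda=\sum_{j=0}^{m-1}z^\lambda_{i+jn}$ for $i\in N$. Each element of the cycle has at most $m+1$ copies on the path, so $\bar z^\lambda/(m+1)$ is feasible on the cycle for $c\hat s^\lambda$. Hence $\frac m{m+1}x$ belongs to the polytope in (iv). Letting $m\to\infty$ gives (iv).

Condition (iv) implies (i), because the vectors $\hat s^\lambda$ are binary, lie in $D_d$ and average to $s$. It implies (v) by (9).

Finally, assume (v). By periodicity, it suffices to prove (iii) for intervals with first edge in $[1,n]$ and $|K|=mn+r$, where $m\ge1$ and $0\le r<n$. Apply Lemma 7 to the capacities $c\hat s^\lambda$ and integrate. For odd $r$ this gives

$$x(K)=(m-1)x(C)+x(K_1)\le(m-1)F_C(s)+F_{K_1}(s)\le F_K(s).$$

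For even $r$, use $x(K)=mx(C)+x(K_0)$ in the same way. ∎

It remains to make $x(C)\le F_C(s)$ linear. We assume $|d|<n/2$, since otherwise $X_d$ is empty or all depots or all clients are closed. Then $D_d$ is full-dimensional in the hyperplane $\delta(s)=d$.

On this hyperplane $b_0(s)=0$ and $b_n(s)=d$. The other $2n-1$ endpoints, namely $b_i(s)$ for $i\in[1,n-1]$ and $b_i(s)+\varepsilon_iy_i$ for $i\in N$, are affine coordinates. Subtract an integer from each, and list the results in some order as $t_1,\dots,t_{2n-1}$. With $t_0=0$ and $t_{2n}=1$, the conditions $t_0\le t_1\le\dots\le t_{2n}$ define a simplex.

These simplices are the closed cells cut out by the hyperplanes on which a coordinate, or a difference of two coordinates, is an integer. The bounds $0\le s\le\mathbf 1$ are given by such hyperplanes, so $D_d$ is a union of simplices. On each of them, $\hat s^\lambda$ is a fixed binary vector $S^k$ for $t_{k-1}(s)\le\lambda<t_k(s)$. The *cycle-modular inequality* of a simplex contained in $D_d$ is

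$$x(C)\le\sum_{k=1}^{2n}\phi_C(cS^k)\,\big(t_k(s)-t_{k-1}(s)\big).\tag{10}$$

**Corollary 9.** *Let the graph be an even cycle.*

*(a) For an integer $d$ with $|d|<n/2$, $\operatorname{conv}(X_d)$ is described by $x\ge0$, $s\in D_d$, the inequalities (6) of the unrolled path $[1,3n]$ for the intervals in $\mathcal K$, and the inequalities (10).*

*(b) For the model with $w=\mathbf 1$, the convex hull is described by $x\ge0$, $0\le y\le\mathbf 1$ and the inequalities (8), for all $L\in\mathcal K$ and all permutations of the $n$ edges of the cycle. In $\phi_L[Y]$, all copies of the edges of $Y$ are open.*

**Proof.** By the equivalence of (i) and (iv), $F_C(s)=\max\{x(C):(x,s)\in\operatorname{conv}(X_d)\}$. Thus $F_C$ is concave on $D_d$. On each simplex it equals the right-hand side of (10), so by Observation 1 it is the minimum of these right-hand sides. Part (a) follows from (v) and Lemma 5.

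If $w=\mathbf 1$, then $\delta(s)=0$. For every $L\in\mathcal K$, the function $F_L$ is concave in $y$. By (9), it equals the right-hand side of (8) whenever the permutation sorts $\tilde y$ in decreasing order. Observation 1 and (v) give (b). ∎

For $L=C$, inequality (8) is the cyclic generalization suggested in [VV10, Section 9].

## 5 Separation and optimization

We return to the path. Both algorithmic problems reduce to the same geometric quantity.

In the folding of $c$, let $I_i$ be the intersection of the intervals of edge $i$ and of its two end nodes. Given further half-open intervals $J_i$, consider the rectangles $B_i=I_i\times J_i$ and put

$$V(l,r)=\sum_{l\le j\le k\le r}\varepsilon_j\varepsilon_k\,|B_j\cap B_{j+1}\cap\dots\cap B_k|,$$

where $|\cdot|$ denotes area.

With unit capacities, a run of $m$ consecutive edges has maximum flow $\lceil m/2\rceil=m-(m-1)+\dots\pm1$. This is the number of its subintervals of odd length minus the number of those of even length. Hence $V(l,r)$ is the integral, over the points of the plane, of the maximum unit-capacity flow on those edges of $[l,r]$ whose rectangle contains the point. There are two applications.

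**(A)** If $J_i$ is defined from $s$ as $I_i$ is from $c$, then $V(l,r)=F_{[l,r]}(s)$, by the middle expression in (4).

**(B)** If $p\ge0$ and $J_i=\langle q_{i-1},q_i\rangle$, then $V(l,r)$ is the largest profit $px$ of a flow $x\in Q(c)$ supported on $[l,r]$. Indeed, let $s$ open all nodes and the edges of $[l,r]$. Lemmas 1 and 3 give $h(p,cs)=\iint h(p^\mu,c^\theta s)\,d\theta\,d\mu$.

Within each parity class, $V$ has a Monge property.

**Lemma 10.** *For $l<l'\le r<r'$,*

$$\varepsilon_{l'}\varepsilon_r\big(V(l,r')-V(l,r)-V(l',r')+V(l',r)\big)\ge0.$$

**Proof.** The expression in parentheses is the sum of $\varepsilon_j\varepsilon_k|B_j\cap\dots\cap B_k|$ over $j\in[l,l'-1]$ and $k\in[r+1,r']$. The pairs $(j,k)$ to which a given point contributes form a set $[l'-\alpha,l'-1]\times[r+1,r+\beta]$ with $\alpha,\beta\ge0$. The sum of their signs is $\varepsilon_{l'}\varepsilon_r$ if $\alpha$ and $\beta$ are both odd, and $0$ otherwise. ∎

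**Lemma 11.** *After $O(n\log n)$ preprocessing, any value $V(l,r)$ can be computed in constant time.*

**Proof.** Add empty rectangles so that $n$ is a power of two, and halve $[1,n]$ recursively into blocks. Consider a block whose left half ends at $m$. For $l\le m<r$ in this block,

$$V(l,r)=V(l,m)+V(m+1,r)+\sum_{j=l}^m\sum_{k=m+1}^r\varepsilon_j\varepsilon_k|B_j\cap\dots\cap B_k|.\tag{11}$$

We first show how to evaluate the double sum in constant time, after work linear in the size of the block.

Write $I_j\cap\dots\cap I_m=[\alpha_j,\alpha'_j)$ and $I_{m+1}\cap\dots\cap I_k=[\beta_k,\beta'_k)$. Both families are nested. Represent the empty members of a family as $[t,t)$, where $t$ is a fixed endpoint of its smallest nonempty member, or $0$ if there is none. Then all four sequences are monotone. The length of $I_j\cap\dots\cap I_k$ is

$$\min(\alpha'_j,\beta'_k)-\min(\alpha'_j,\beta_k)-\min(\alpha_j,\beta'_k)+\min(\alpha_j,\beta_k).$$

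Let $\chi$ denote the indicator of a condition. If $\beta$ is nondecreasing, write $\min(\alpha_j,\beta_k)=\alpha_j+(\beta_k-\alpha_j)\chi(\beta_k\le\alpha_j)$. Otherwise write it as $\beta_k+(\alpha_j-\beta_k)\chi(\beta_k\ge\alpha_j)$. In both cases the condition has the form $k\le\tau(j)$, where $\tau$ is monotone and is found by merging the two sequences. The other minima, and those for the intervals $J_i$, are treated alike.

Multiplying out the two lengths expresses the summand in (11) as a sum of a bounded number of terms

$$\xi(j)\,\zeta(k)\,\chi(k\le\tau(j)).$$

Here $\tau$ is the minimum of two monotone, possibly constant, functions with values between $m$ and the end of the block. Therefore $H_r=\{j:\tau(j)\ge r\}$ is an interval, and all these intervals can be found in linear time. With $G(r)=\sum_{k=m+1}^r\zeta(k)$, the double sum of this term is

$$G(r)\sum_{j\in[l,m]\cap H_r}\xi(j)+\sum_{j\in[l,m]\setminus H_r}\xi(j)G(\tau(j)).$$

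Prefix sums give this value in constant time.

Process the blocks from smallest to largest. For each block, tabulate the values $V(l,m)$ and $V(m+1,r)$ by constant-time queries to smaller blocks, starting from $V(i,i)=|B_i|$. The block that separates $l$ from $r$ is determined by the leading bit in which $l-1$ and $r-1$ differ, and is found by table lookup. The sizes of all blocks sum to $O(n\log n)$. ∎

We use the algorithm of Aggarwal et al. [AKM+87]. Given constant-time access to a matrix with $M(l,r)+M(l',r')\ge M(l,r')+M(l',r)$ for all $l<l'$ and $r<r'$, it finds all row maxima in time linear in the number of rows and columns.

**Proposition 12.** *On a path, the separation problem for $\operatorname{conv}(X)$ can be solved in $O(n\log n)$ time. If the point satisfies the bounds, a most violated inequality (6) is found. On an even cycle, the separation problem for each polytope of Corollary 9 can be solved in $O(n\log n)$ time.*

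**Proof.** Check the bounds first. On a path, by Lemma 5 and (A), we must maximize $M(l,r)=x([l,r])-V(l,r)$ over $l\le r$. The case $l=r$ is immediate. Fix a block from the proof of Lemma 11, and fix the parities of $l$ in its left half and of $r$ in its right half. By Lemma 10, the resulting submatrix satisfies the condition of [AKM+87], possibly after reversing its columns. Searching all these submatrices gives a best interval $L$ in $O(n\log n)$ time.

Sorting gives the ordering $T$ of Lemma 5. It remains to compute the coefficients $\phi_L(cS^k)$. By total unimodularity, (3) has a binary optimal solution for $p=\mathbf 1_L$. Hence, for any capacities $(a,u)$,

$$\phi_L(a,u)=\min_{\pi\text{ binary}}\ \sum_ia_i\pi_i+\sum_{i\in L}u_i(1-\pi_{i-1})(1-\pi_i).$$

This is the smallest entry of a $(\min,+)$ product of $2\times2$ matrices, one for each element. Store the partial products in a balanced binary tree. Consecutive vectors $S^k$ differ in at most three elements, so each new coefficient takes $O(\log n)$ time.

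On a cycle, also check that $\delta(s)=d$, and apply the same procedure to the unrolled path $[1,3n]$. All of its inequalities are valid, and they include those for the intervals in $\mathcal K$.

For (10) we need a simplex of $D_d$ containing $s$. Move $s$ infinitesimally towards the relative interior point $w_i=\frac12+\varepsilon_id/n$, $y_i=\frac12$, and sort the fractional parts of the coordinates. The coefficients $\phi_C(cS^k)$ are computed as before, using the smallest diagonal entry of the product. For part (b) of Corollary 9, take $d=0$ and substitute $w=\mathbf 1$. ∎

The next proof uses the candidate-list technique of Galil and Giancarlo [GG89]. Monge properties were used for a similar purpose in lot-sizing by Aggarwal and Park [AP93].

**Proposition 13.** *On a path, an optimal solution of (1) can be computed in $O(n\log n)$ time, for arbitrary real $p$, $f$ and $g$.*

**Proof.** We may replace $p$ by $p^+$, and afterwards set the flows of negative profit to zero. Likewise we may replace negative setup costs by zero, and afterwards open those elements. So assume $p,f,g\ge0$.

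Some optimal solution opens exactly a set of edges and their end nodes. The maximal intervals of this set share no node. Let $Z(r)$ be the optimal value on the edges $[1,r]$, with $Z(-1)=Z(0)=0$. By (B),

$$Z(r)=\max\Big\{Z(r-1),\ \max_{l\le r}M(l,r)\Big\},$$

where

$$M(l,r)=Z(l-2)+V(l,r)-\sum_{i=l}^rf_i-\sum_{i=l-1}^rg_i.$$

Once $Z(l-2)$ is known, Lemma 11 gives each entry of row $l$ in constant time.

Treat the four parity classes of $(l,r)$ separately. Within a class, Lemma 10 shows that for $l<l'$ the difference $M(l',r)-M(l,r)$ is monotone in $r\ge l'$. The direction depends only on the class. Hence the columns $r\ge l'$ in which row $l'$ is strictly better than all earlier rows form a prefix in two of the classes, and a suffix in the other two.

For each class, maintain a partition of the columns not yet processed into segments, each labelled with a best row. Insert row $l'$ just before computing $Z(l')$. Starting from the appropriate end, delete the segments that it wins entirely, at the cost of one comparison each. Then find its boundary in the next segment by binary search. Each insertion creates at most one segment, so the total time is $O(n\log n)$. Backtracking gives optimal setups $s$.

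To recover the flow, replace $c$ by $cs$ and put $\bar u_i=\min(u_i,a_{i-1},a_i)$. For $t\in[0,\bar u_i]$, let $W_i(t)$ be the largest flow profit on $[1,i]$ with $x_i=t$. These functions are concave and piecewise linear, with $W_1(t)=p_1t$ and

$$W_{i+1}(t)=p_{i+1}t+\max\{W_i(t'):0\le t'\le\min(\bar u_i,a_i-t)\}.$$

Keep the lengths and slopes of the pieces in a double-ended queue. To pass from $W_i$ to $W_{i+1}$:

1. Delete the pieces of negative slope, which reveals a maximizer $t_i^*$ of $W_i$.
2. Append a flat piece to reach total length $a_i$.
3. Reverse the queue and replace each slope $\rho$ by $p_{i+1}-\rho$.
4. Truncate to length $\bar u_{i+1}$.

Step 3 is done implicitly in constant time. Each iteration adds one piece, so the total time is linear. An optimal flow is $x_n=t_n^*$ and $x_i=\min(t_i^*,a_i-x_{i+1})$ for $i<n$. ∎

## 6 Facets of small instances

We first show that winding inequalities are needed even in the original model, with $w=\mathbf 1$ and $u_i=\min(a_{i-1},a_i)$.

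**Example 2.** Take the cycle with $n=6$ and $(a_0,\dots,a_5)=(5,3,3,4,3,3)$. Let $K=[1,7]$, and take the permutation $(4,6,2,5,1,3)$. The table gives the maximum flows on the path $K$, together with feasible flows on the cycle that attain them.

| $Y_k$ | $\phi_K[Y_k]$ | flows $x$ with $x(K)=\phi_K[Y_k]$ |
|---|---|---|
| 1, 3, 5 | 12 | $(3,0,3,0,3,0)$ |
| 1, 3, 4, 5 | 12 | $(3,0,3,0,3,0)$, $(3,0,3,1,2,0)$ |
| 1, 3, 4, 5, 6 | 13 | $(3,0,3,1,1,2)$, $(3,0,2,2,1,2)$, $(3,0,3,1,2,1)$ |
| 1, 2, 3, 4, 5, 6 | 13 | $(3,0,3,1,1,2)$ |
| 1, 2, 3, 4, 6 | 12 | $(3,0,2,2,0,2)$, $(2,1,2,2,0,3)$ |
| 2, 3, 4, 6 | 9 | $(0,3,0,3,0,3)$, $(0,2,1,3,0,3)$ |
| 2, 4, 6 | 9 | $(0,3,0,3,0,3)$ |

Inequality (8) becomes

$$2x_1+x_2+x_3+x_4+x_5+x_6\le8+3y_1+y_5+y_6,\tag{12}$$

and it is tight at the twelve listed points. The seven setup vectors are affinely independent. Writing $e_i$ for the unit vectors, the differences of flows within a row give the five linearly independent vectors

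$$e_4-e_5,\quad e_4-e_3,\quad e_5-e_6,\quad e_2+e_6-e_1,\quad e_3-e_2.$$

Thus (12) defines a face of dimension 11 of the full-dimensional convex hull in $\mathbb R^{12}$, that is, a facet. Consequently no system with flow coefficients in $\{0,\pm1\}$ describes this convex hull.

The next example shows that Corollary 9 does not extend to node setups with $\delta$ unrestricted.

**Example 3.** Take a cycle with six edges and arbitrary positive demands $a_1,a_3,a_5$. Give each depot the capacity $a_1+a_3+a_5$, and let $u_i$ be the demand of the client on edge $i$. One open depot can serve at most two of the three clients, so

$$\sum_{i=1}^6x_i/u_i\le1+w_0+w_2+w_4$$

is valid. This is an odd cycle inequality of uncapacitated facility location (see [BB09]).

Consider the section of $\operatorname{conv}(X)$ with $w_0=w_2=w_4=\frac12$ and all other setups equal to 1. Here $\delta(s)=-\frac32$. Average a solution in which a single open depot serves both its clients with one in which the other two depots serve all three clients. This produces each of the six points at which five of the ratios $x_i/u_i$ equal $\frac12$ and the sixth is zero. These points are affinely independent and tight, and the section also contains $0$.

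The section therefore has a facet with normal $(1/u_i)_i$, and every linear description of $\operatorname{conv}(X)$ contains an inequality with flow coefficients proportional to this vector. No finite list of left-hand sides, such as $\mathcal K$, can serve for all capacities.

## 7 Conclusion

On a path, capacities and fractional setups can be decomposed by the same folding, and the two decompositions can be exchanged. This gives the convex hull with edge capacities and node setups, together with $O(n\log n)$ algorithms for separation and optimization. Unrolling extends the description and the separation algorithm to even cycles on which $\delta$ is fixed. In particular, with setups on the edges only, the convex hull is now known for every bipartite graph of maximum degree two.

Several questions remain open. We have not described the convex hull of a cycle with unrestricted node setups, and by Example 3 its flow coefficients must depend on the data. Our optimization algorithm covers paths only. Finally, in a general bipartite graph, every walk that never immediately repeats an edge can be unrolled, and so yields valid inequalities (6). Example 2 shows that walks which revisit an edge can give facets. It would be useful to know how to select such walks.
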